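\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Leverage Scores of Gaussian and Other Smooth Kernels:\\ Exact Asymptotics and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Sobolev kernels, the ridge leverage score at a point is asymptotically a function of the data density at that point. This was conjectured to fail for the Gaussian kernel. We find what holds instead. We determine the pointwise asymptotics of leverage scores, in every dimension, for kernels with spectrum of order $e^{-|\omega|^\alpha}$ and bandwidth $\sigma\le1$, and for densities with tails of order $e^{-|x|^\beta}$ or compact support ($\beta=\infty$). As the regularization $\lambda$ tends to $0$, the number $\theta=\sigma^{-1}\log(1/\lambda)^{1/\alpha+1/\beta-1}$ selects one of three laws. If $\theta\to\infty$, the local formula survives. If $\theta$ has a positive limit, the scores are given by an obstacle problem in $\cb^d$. If $\theta\to0$, they are given by an equilibrium measure that does not depend on the kernel. For a fixed Gaussian kernel the transition occurs exactly at Gaussian tails. We deduce sharp logarithmic asymptotics for eigenvalues, the limiting optimal distribution of random Fourier features, and a finite sample version of the law.
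\end{abstract}

\section{Introduction}

Ridge leverage scores tell a kernel method where to sample. They govern Nystr\"om approximation \cite{bach13,alaoui}, random features and quadrature \cite{bach17,avron}, and their mean is the effective dimension of the learning problem. Pauwels, Bach and Vert \cite{pbv} wrote the population score as the inverse of a \emph{regularized Christoffel function} $C_\lambda$. For a density $p$ on $\rb^d$ and a kernel $q(x-x')$ of Sobolev type, they proved the local formula
\begin{equation}\label{eq:local}
\frac{p(x)}{C_\lambda(x)}\ \sim\ \frac1{(2\pi)^d}\int\frac{p(x)\hat q(\omega)}{p(x)\hat q(\omega)+\lambda}\,d\omega,\qquad\lambda\to0 .
\end{equation}
Their theorem leaves out the Gaussian kernel. On the basis of simulations they conjectured that \eqref{eq:local} is false for it.

We give the asymptotics of $C_\lambda$ for a class of kernels that contains the Gaussian and the integrable inverse multiquadrics. Here is an example. Take $q(x)=e^{-|x|^2/4b}$ and $p(x)\propto e^{-a|x|^\beta}$, and let $L=\log(1/\lambda)$. At every fixed $x$,
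\begin{equation}\label{eq:example}
\frac{p(x)}{C_\lambda(x)}\ \sim\ c_d\times
\begin{cases}
(L/b)^{d/2}&\text{if }\beta<2,\\[2pt]
(L/b)^{d/2}\Big(\dfrac{\sinh2\vartheta}{2\vartheta}\Big)^{d/2}&\text{if }\beta=2,\text{ where }\sinh\vartheta=\sqrt{ab},\\[8pt]
r_{a,\beta}^d\Big(\dfrac{\beta}{\beta-2}\,\dfrac L{\log L}\Big)^{d(1-1/\beta)}&\text{if }\beta>2,
\end{cases}
\end{equation}
with explicit constants $c_d$ and $r_{a,\beta}$. Formula \eqref{eq:local} predicts the first line in all three cases. The right side of \eqref{eq:example} does not change if $p$ is modified on a bounded set, as long as it stays continuous and positive. So the growth rate of the score at a fixed point is set by the tail of the distribution at infinity.

The main theorem also covers points that move with $\lambda$, compactly supported data and shrinking bandwidths. It has the following consequences.

(i) For the Gaussian kernel of bandwidth $\sigma$ and compactly supported continuous densities, the local formula holds throughout the interior of the support exactly when $\sigma^2\log(1/\lambda)\to0$. At fixed bandwidth, $C_\lambda$ estimates the density divided by the equilibrium density of the support.
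(ii) The eigenvalues of the kernel operator obey one of three laws, according to the sign of $1/\alpha+1/\beta-1$.
(iii) For a fixed Gaussian kernel and compactly supported data, the optimal distribution of random Fourier features tends to a $d$-dimensional semicircle law that does not depend on the data.

\paragraph{Organization of the paper.}
Section \ref{sec:def} recalls the definitions and earlier work. Section \ref{sec:main} states the main results, and Section \ref{sec:ex} gives explicit cases and applications. Appendix \ref{app:lemmas} contains the lemmas and Appendix \ref{app:proofs} the proofs of all statements.

\paragraph{Notations.}
We use $\hat f(\omega)=\int f(x)e^{-ix\cdot\omega}dx$ and call the support of $\hat f$ the \emph{spectrum} of $f$. The volume of a set $S$ is $|S|$, real balls are written $B(x,r)$, and $c_d=(2\pi)^{-d}|B(0,1)|$. Points of $\cb^d$ are written $z=x+iy$, and the dot product is bilinear. A function on $\cb^d$ is \emph{plurisubharmonic} (psh) if it is upper semicontinuous and subharmonic on complex lines. An example is $\log|g|$ with $g$ entire.

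\section{Regularized Christoffel function}\label{sec:def}

\subsection{Definition}

Let $\hat q\ge0$ and $p\ge0$ be bounded and integrable. The kernel $\sigma^{-d}q((x-x')/\sigma)$ has a reproducing kernel Hilbert space $\Hc$ with norm $\|f\|_\Hc^2=(2\pi)^{-d}\int|\hat f(\omega)|^2/\hat q(\sigma\omega)\,d\omega$. Another normalization of the kernel amounts to rescaling $\lambda$. Following \cite{pbv}, set
\[
\|f\|_\lambda^2=\int|f|^2p+\lambda\|f\|_\Hc^2,\qquad C_\lambda(x)=\min\{\|f\|_\lambda^2:\ f\in\Hc,\ f(x)=1\}.
\]
We allow complex $f$, which does not change the minimum when the kernel is real. Let $\Sigma$ be the covariance operator of $p$ on $\Hc$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and let $k_x$ represent evaluation at $x$. The leverage score is $1/C_\lambda(x)=\langle k_x,(\Sigma+\lambda)^{-1}k_x\rangle_\Hc$. We study the \emph{leverage density} and the effective dimension,
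\[
\ell_\lambda(x)=\frac{p(x)}{C_\lambda(x)}=\max_{\|f\|_\lambda\le1}|f(x)|^2p(x),\qquad d_\lambda=\int\ell_\lambda=\sum_j\frac{\mu_j}{\mu_j+\lambda}.
\]
Leverage score sampling draws points from $\ell_\lambda/d_\lambda$.

\subsection{Relation with earlier work on kernels}

Chen and Yang \cite{chen} use the integral in \eqref{eq:local} as a fast substitute for empirical scores. Avron et al.\ \cite{avron} bound the leverage of Fourier features for the Gaussian kernel. For exactly Gaussian data, Mehler's formula diagonalizes that kernel \cite[Section 4.3.1]{rw}. To our knowledge, this is the only case in which pointwise asymptotics were available at fixed bandwidth.

For eigenvalues, Widom \cite{widom} found three regimes for data on an interval, according to whether $\log\hat q$ decreases sublinearly, linearly or superlinearly. These correspond to our regimes with $d=1$, $\beta=\infty$ and $\sigma=1$. In several variables the middle one is related to Kolmogorov's problem on widths of analytic functions \cite{nivoche}. Janz, Akhavan and Tsybakov \cite{janz} bound the order of the effective dimension, maximized over designs in a cube. The line $1/\alpha+1/\beta=1$ is the one in Morgan's uncertainty principle \cite{morgan}.

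\subsection{Relation with orthogonal polynomials}

Smooth kernels are known to behave like polynomial spaces in the flat limit \cite{flat}. For polynomial Christoffel functions, pointwise asymptotics are classical in one variable \cite{totik}, and weak convergence to the equilibrium measure holds in all dimensions \cite{bbwn}. Local limits in several variables are studied in \cite{kl,huang}.

We borrow several ideas from this literature. Psh envelopes describe Bergman kernels \cite{berman}. Equilibrium densities of real convex bodies are volumes of convex sets \cite{bt,blmr}. Rescaled extremal functions converge to band-limited ones \cite{lubinsky}. Our windows are Ingham's products \cite{ingham}.

\section{Relating leverage scores to density}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:q}
The function $\hat q$ is continuous, positive and even, and $-\log\hat q(\omega)=W(\omega)+o(|\omega|^\alpha)$ at infinity. Here $0<\alpha<\infty$, and $W$ is continuous, positively homogeneous of degree $\alpha$, and positive away from $0$.
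\end{assumption}

\begin{assumption}\label{ass:p}
We have $p=e^{-V+m}$, where one of the following holds.
\begin{enumerate}
\item $0<\beta<\infty$ and $K=\rb^d$. The function $V$ is positively homogeneous of degree $\beta$, and it is positive and $C^2$ away from $0$. The function $m$ is continuous. Outside some ball it is $C^1$, with $|\nabla m(x)|\le C|x|^{\beta'-1}$ for some $0<\beta'<\beta$.
\item $\beta=\infty$ and $K$ is the closure of a bounded open set with Lipschitz boundary. We have $V=0$ on $K$ and $V=+\infty$ elsewhere, and $m$ is bounded and measurable.
\end{enumerate}
\end{assumption}

The Gaussian kernel has $\alpha=2$, and $(1+|x|^2)^{-s}$ with $s>d/2$ has $\alpha=1$. Any compactly supported distribution convolved with nondegenerate Gaussian noise satisfies Assumption \ref{ass:p} with $\beta=2$.

Let $\lambda\to0$, let $\sigma=\sigma_\lambda\in(0,1]$ be arbitrary, and put
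\[
L=\log(1/\lambda),\qquad\delta=\frac1\alpha+\frac1\beta,\qquad\theta=\frac{L^{\delta-1}}\sigma .
\]
Up to subsequences there are three regimes. Each has a large parameter $N$, a spatial scale $R=N^{1/\beta}$ and a frequency scale $\Lambda$.
\begin{center}
\begin{tabular}{llll}
\toprule
Regime&Condition&$N$&$\Lambda$\\
\midrule
local&$\theta\to\infty$&$L$&$L^{1/\alpha}/\sigma$\\
critical&$\theta\to\theta_0\in(0,\infty)$&$L$&$N^{1-1/\beta}$\\
polynomial&$\theta\to0$&$L/(2\log(1/\theta))$&$N^{1-1/\beta}$\\
\bottomrule
\end{tabular}
\end{center}
For $\sigma=1$ they correspond to $\delta>1$, $\delta=1$ and $\delta<1$. The last two regimes force $\beta>1$. In all three, $N$ and $\Lambda$ tend to infinity.

In the critical regime \emph{we assume that $W$ is convex}, and we write $W_0=W(\cdot/\theta_0)$. In the polynomial regime we also allow $\alpha=\infty$. This means that $\hat q\ge0$ is bounded, compactly supported and bounded away from zero on some ball. It need not be even.

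\subsection{Main result}

\begin{definition}
In the critical and polynomial regimes, define the obstacle
\[
\Phi(x+iy)=\max_{W_0(\omega)\le1}\big(1-W_0(\omega)+2\omega\cdot y\big)\quad\text{(critical)},\qquad\Phi(z)=A+\log(1+|z|^2)\quad\text{(polynomial)},
\]
where $A$ is a large constant. For $t>0$, a psh function $\phi$ is \emph{$t$-admissible} if $\phi\le t\Phi$ on $\cb^d$ and $\phi\le V$ on $K$. The \emph{envelope} $u_t$ is the supremum of the $t$-admissible functions, and $u=u_1$.
\end{definition}

A psh function of logarithmic growth is controlled by its maximum on a real ball. Hence, for $t\in[\frac12,2]$, the envelope does not depend on $A$ once $A$ is large. In the polynomial regime $u/2$ is the usual weighted extremal function \cite[Appendix B]{st}. Its normalized Monge--Amp\`ere measure is the \emph{equilibrium measure} $\mu_V$. For $d=1$, this is the probability measure minimizing $\int V\,d\mu-\iint\log|x-x'|\,d\mu\,d\mu$.

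\begin{definition}
Let $\xi$ be an interior point of $K$. In the local regime, let $S(\xi)=\{\omega:W(\omega)\le1-V(\xi)\}$, and say that $\xi$ is in the \emph{bulk} if $V(\xi)<1$. In the other regimes, let
\[
S(\xi)=\Big\{\omega\in\rb^d:\ \omega\cdot y\le\liminf_{s\downarrow0}\frac{u(\xi+isy)-V(\xi)}{2s}\ \text{ for all }y\in\rb^d\Big\}.
\]
There, $\xi$ is in the \emph{bulk} if $u_t(\xi)=V(\xi)$ for some $t<1$, it is \emph{exterior} if $u_t(\xi)<V(\xi)$ for some $t>1$, and it is an \emph{edge point} otherwise. The local regime has no edge points. In all regimes, put $\rho(\xi)=(2\pi)^{-d}|S(\xi)|$.
\end{definition}

\begin{theorem}\label{th:main}
Consider any of the three regimes, under the assumptions above. Let $x_\lambda/R\to\xi$, where $\xi$ is interior to $K$ and is not an edge point. If $\beta=\infty$, assume that $p$ is continuous at $\xi$. Then
\[
\frac1{\Lambda^d}\,\frac{p(x_\lambda)}{C_\lambda(x_\lambda)}\ \longrightarrow\ \rho(\xi).
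\]
The limit is finite, and it is positive if and only if $\xi$ is in the bulk.
\end{theorem}

A fixed point $x$ corresponds to $\xi=0$ if $\beta<\infty$, and to $\xi=x$ if $\beta=\infty$. Both are in the bulk, since $V(\xi)=0$ and the zero function is admissible. Thus $C_\lambda(x)\sim p(x)/(\rho(\xi)\Lambda^d)$.

\paragraph{Proof sketch.}
The set $\Lambda S(\xi)$ collects the frequencies at which a function of small penalty can oscillate near $x_\lambda$. Outside the local regime, these functions are essentially the entire functions with $|g|^2\le e^{N\Phi}$. For the upper bound we localize an extremal function and rescale it. The envelope forces its limit to have spectrum in $S(\xi)$. For the lower bound we shift almost extremal entire functions in an imaginary direction, so that $|g|^2e^{-NV}$ peaks near $\xi$ with an extreme frequency. Products of powers of these functions are wave packets with any frequency in the interior of $S(\xi)$, and we add them along a lattice.

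The second theorem gives the global picture and describes the two nonlocal profiles.

\begin{theorem}\label{th:global}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[(i)] If $\beta<\infty$, the edge points form a null set and $\Lambda^{-d}\ell_\lambda(R\,\cdot)\to\rho$ in $L^1(\rb^d)$. Hence $d_\lambda\sim(R\Lambda)^d\int\rho$, and the rescaled sampling distribution converges in total variation.
\item[(ii)] In the polynomial regime, $d!\,\rho$ is the density of $\mu_V$ in the interior of $K$. If $\beta<\infty$, then $\int\rho=1/d!$.
\item[(iii)] In the critical regime, $\rho$ differs on a set of positive measure from the profile $(2\pi)^{-d}|\{W_0\le1-V(\xi)\}|$ predicted by the local formula.
\end{enumerate}
\end{theorem}

For bandwidth $\sigma$, the local formula is \eqref{eq:local} with $\hat q(\sigma\,\cdot)$ in place of $\hat q$. If $x/L^{1/\beta}\to\xi$, dominated convergence shows that its right side is $(L^{1/\alpha}/\sigma)^d$ times $(2\pi)^{-d}|\{W\le1-V(\xi)\}|+o(1)$. So the formula is correct in the local regime and has the wrong profile in the critical regime. In the polynomial regime it has the wrong order at fixed points, since $\sigma\Lambda/L^{1/\alpha}\to\infty$.

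\section{Explicit laws and applications}\label{sec:ex}

\subsection{Gaussian kernel}

\begin{corollary}\label{cor:gauss}
Let $q(x)=e^{-|x|^2/4b}$ and $\sigma=1$, let $p$ satisfy Assumption \ref{ass:p}, and let $x$ be a fixed continuity point of $p$ interior to $K$.
\begin{enumerate}
\item[(i)] If $\beta<2$, then $\ell_\lambda(x)\sim c_d(L/b)^{d/2}$.
\item[(ii)] If $V(x)=\sum_ja_jx_j^2$ and $\sinh\vartheta_j=\sqrt{a_jb}$, then $\ell_\lambda(x)\sim\rho(0)L^{d/2}$, and away from edge points
\[
\rho(\xi)=c_d\prod_{j=1}^d\Big(\frac{\sinh2\vartheta_j}{2b\vartheta_j}\Big)^{1/2}\Big(1-\sum_{j=1}^da_j\vartheta_j\coth(\vartheta_j)\,\xi_j^2\Big)_+^{d/2}.
\]
\item[(iii)] If $V(x)=a|x|^\beta$ with $2<\beta<\infty$, the third line of \eqref{eq:example} holds with
\[
r_{a,\beta}=\frac\beta{\beta-1}\Big(\frac{a\,\Gamma((\beta+1)/2)}{\sqrt\pi\,\Gamma(\beta/2)}\Big)^{1/\beta}.
\]
\item[(iv)] If $\beta=\infty$, then $\ell_\lambda(x)\sim\rho(x)(L/\log L)^d$, where $d!\,\rho$ is the equilibrium density of $K$. For the unit ball, $\rho(x)=c_d/\sqrt{1-|x|^2}$.
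\end{enumerate}
\end{corollary}

Each of (ii), (iii) and (iv) confirms the conjecture of \cite{pbv}. For a piecewise constant density, as in the simulations there, (iv) shows that the boundary of the support affects every point in the limit, while jumps inside the support have no effect at a distance.

\subsection{Eigenvalues}

\begin{corollary}\label{cor:eig}
Let $\sigma=1$ and $\beta<\infty$. Under the assumptions of Section \ref{sec:main}, as $j\to\infty$,
\[
\log\frac1{\mu_j}\sim\Big(\frac j{\int\rho}\Big)^{1/(d\delta)}\ \text{ if }\delta\ge1,\qquad\quad\log\frac1{\mu_j}\sim\frac{2(1-\delta)}d\,(d!\,j)^{1/d}\log j\ \text{ if }\delta<1 .
\]
\end{corollary}

\subsection{Random Fourier features}

Let $\sigma=1$ and let $\mathcal T$ be the integral operator of the kernel on $L^2(p)$. The optimized frequency distribution of \cite{bach17,avron} is proportional to
$\tau_\lambda(\omega)=(2\pi)^{-d}\hat q(\omega)\langle e^{i\omega\cdot},(\mathcal T+\lambda)^{-1}e^{i\omega\cdot}\rangle_{L^2(p)}$.

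\begin{corollary}\label{cor:rff}
Let $q(x)=e^{-|x|^2/4b}$. Let $p$ be bounded, compactly supported and bounded away from zero on some ball, and put $N=L/\log L$. Then $d_\lambda\sim N^d/d!$. The total variation distance between $\tau_\lambda/d_\lambda$ and the probability density proportional to $(1-b|\omega|^2/2N)_+^{d/2}$ tends to $0$.
\end{corollary}

\subsection{Estimation from a sample}

Let $p$ be a probability density, and define $\hat C_\lambda$ from the empirical measure of $n$ independent points. The bound in \cite{pbv} needs $\lambda^2\sqrt n$ to be large. Here any polynomially small $\lambda$ is allowed.

\begin{corollary}\label{cor:sample}
Let $\beta=\infty$, in the critical or polynomial regime, and let $\log(1/\lambda)=O(\log n)$. Then $\sup_x|\hat C_\lambda(x)/C_\lambda(x)-1|\to0$ in probability. So Theorem \ref{th:main} holds in probability for $\hat C_\lambda$.
\end{corollary}

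\section{Conclusion and future work}

For the kernels studied here, the leverage score is the volume of a set of local frequencies divided by the density. When $\theta\to\infty$ this set can be read from $\hat q$ and $p(x)$. Otherwise it depends on the tail or the support of the whole distribution, through an obstacle problem.

Our results give no rate of convergence, and the large parameter is only logarithmic in $\lambda$. They do not give limits at edge points or on the boundary of the support. The critical regime with nonconvex $W$ is not covered, and we have a closed form for the critical profile only when $V$ and $W$ are as in Corollary \ref{cor:gauss}(ii). Data on manifolds would be a natural next case.

\appendix

\section{Lemmas}\label{app:lemmas}

Throughout, $\xi_\lambda=x_\lambda/R$ tends to an interior point $\xi$ of $K$, at which $m$ is continuous if $\beta=\infty$. Estimates are meant for small $\lambda$, and the positive constants $C,c$ may change from line to line.

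Fix $r_0\le1$ with $B(\xi,3r_0)\subset K$. If $\beta>1$, then $\nabla V$ is H\"older continuous on this ball with exponent $2\kappa=\min(\beta-1,1)$. If $\beta\le1$, set $\kappa=\frac12$. Assumption \ref{ass:p} gives $p\le Ce^{-V/2}$, and $m(Rx)=o(N)$ uniformly for bounded $x$.

We use two standard facts. If $F\in L^2$ has spectrum in a compact set $S$, then
\begin{equation}\label{eq:pw}
|F(0)|^2\le(2\pi)^{-d}|S|\,\|F\|_2^2 .
\end{equation}
If $F$ is bounded with spectrum in $B(0,\tau)$, then it is entire and $|F(x+iy)|\le\|F\|_\infty e^{\tau|y|}$.

\subsection{Density and windows}

\begin{lemma}\label{lem:m}
There is $\gamma\in(0,1)$ such that $|m(x_\lambda+v/\Lambda)-m(x_\lambda)|\le o(1)(1+|v|^\gamma)$ uniformly for $|v|\le R\Lambda$. If $\beta\le1$, the same holds with $\log p$ in place of $m$.
\end{lemma}

\begin{proof}
The claim holds, with any $\gamma$, for a bounded function that is uniformly continuous or is continuous at $\lim x_\lambda$. Indeed the increment is bounded, and it tends to $0$ for bounded $v$. This settles $\beta=\infty$.

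Otherwise we may subtract a continuous function of compact support. What remains has gradient $O(R^{\beta''-1})$ for $|x|=O(R)$, where $\beta''=\max(\beta',1)$. If $\beta>1$, then $R\Lambda\ge R^\beta$. If $\beta\le1$, the regime is local and $R\Lambda\ge R^{1+\beta/\alpha}$. In both cases $R^{\beta''}\le(R\Lambda)^{\gamma_0}$ for some $\gamma_0<1$. The increment is then $O((R\Lambda)^{\gamma_0-1}|v|)$, which is $o(1)|v|^\gamma$ for $\gamma_0<\gamma<1$.
\end{proof}

Let $\chi_0$ be the Fourier transform of a smooth, even, compactly supported probability density, dilated so that $|\chi_0(x)|\le1/(3|x|)$ for real $x$. Then $\chi_0(0)=1$, $|\chi_0(x)|<1$ for real $x\ne0$, $\chi_0(iy)\ge1$, and $|\chi_0(z)|\le Ce^{C|y|}/(1+|z|)$.

\begin{lemma}\label{lem:window}
Let $0<\eta\le1$, $T\ge1/\eta$, and $b\in\rb^d$ with $|b|\le\eta$. There are bounded functions $\chi$ and $e_b$, equal to $1$ at the origin and with spectrum in $B(0,C\eta)$, that have the following properties. Here $C$ does not depend on $\eta,T,b$, and $\chi$ does not depend on $b$.
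\begin{enumerate}
\item[(i)] $\chi(iy)\ge1$, and for real $v$,
\[
|\chi(v)|^2\le\min\big\{1,\ C_\eta\exp\big(-|v|^\gamma-\eta T\min(1,|v|/T)^{1+\kappa}\big)\big\}.
\]
\item[(ii)] $|e_b(v)|^2\le e^{b\cdot v}$ for $|v|\le T$, and $|e_b(v)|\le1$ for $|v|\ge T$. As $T\to\infty$, $e_b(z)e^{-b\cdot z/2}\to1$ uniformly in $b$ and locally uniformly on $\cb^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $w(r)=r^\gamma\mathbf 1_{\{r^{1-\gamma}\ge1/\eta\}}+\eta T\min(1,r/T)^{1+\kappa}$ is nondecreasing, so
\[
\sum_{j\in\mathbb Z}2^{-j}w(2^{j+1})\le4\int_0^\infty w(r)r^{-2}dr\le C\eta .
\]
Therefore $\chi(z)=\prod_j\chi_0(2^{-j}z)^{\lfloor w(2^{j+1})\rfloor}$ is the Fourier transform of an even probability measure on $B(0,C\eta)$. If $2^j\le|v|<2^{j+1}$, its $j$th factor has modulus at most $e^{1-w(|v|)}$. This gives (i).

For (ii), take $M=\lceil\eta T\rceil$ and $e_b(z)=\big((1+b\cdot z/2M)\chi_0(z/T)\big)^M$. Use $|b\cdot v|/2M\le|v|/2T$ for the two bounds, and $\chi_0(z)=1+O(|z|^2)$ for the limit.
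\end{proof}

\subsection{Entire functions}

In the rest of this appendix the regime is critical or polynomial, so $\beta>1$ and $R\Lambda=N$. Write
\[
p_N(x)=p(Rx)=e^{-NV(x)+m(Rx)},\qquad\Ec_t=\{g\text{ entire}:\ |g|^2\le e^{tN\Phi}\}.
\]
For a real ball $B$ and a polynomial $P$ of degree at most $M$, expansion in Legendre polynomials on a cube inside $B$ gives
\begin{equation}\label{eq:poly}
|P(z)|^2\le C_B^{M+1}(1+|z|^2)^M\int_B|P|^2 .
\end{equation}
Fix a ball $B_0\subset K$, and note that $p_N\ge e^{-CN}$ on it. In the polynomial regime, \eqref{eq:poly} lets us take $A\ge2$ so large that, for $1\le t\le2$,
\begin{equation}\label{eq:A}
\deg g\le tN\ \text{ and }\ \int_{B_0}|g|^2p_N\le4\quad\Longrightarrow\quad g\in\Ec_t .
\end{equation}
In that regime all members of $\Ec_t$ are polynomials of degree at most $tN$. In both regimes $\Phi$ is Lipschitz, $\Phi\ge1$ and $\Phi(\bar z)=\Phi(z)$. In the critical regime $\Phi\ge c(1+|y|)$.

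Choose $r_1>|\xi|+3$ so that $B(0,r_1)$ contains $B_0$, contains $K$ if $\beta=\infty$, and $V(x)\ge4\Phi(x)+2(1+|x|)$ for real $|x|\ge r_1$. Put $K_1=K\cap\overline{B(0,r_1)}$. For $t\le2$, the constraint $\phi\le V$ only needs to be checked on $K_1$. Moreover,
\begin{equation}\label{eq:far}
|g(x)|^2\max\big(p_N(x),e^{-NV(x)}\big)\le Ce^{-N(1+|x|)}\qquad(g\in\Ec_2,\ x\notin K_1).
\end{equation}

The next lemma is the only place where the kernel enters in these regimes.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(i)] Let $1<t\le2$. If $\|f\|_\lambda\le1$, there is $g\in\Ec_t$ with $|f(Rx)-g(x)|^2p_N(x)\le e^{-cN(1+|x|)}$ on $\rb^d$.
\item[(ii)] Let $0<t<1$. If $g\in\Ec_t$, there is $f\in\Hc$ with $f(x_\lambda)=g(\xi_\lambda)$, $|f(Rx)|\le|g(x)|$ on $\rb^d$, and $\lambda\|f\|_\Hc^2\le e^{-cN}$.
\end{enumerate}
The constant $c$ does not depend on $f$ or $g$.
\end{lemma}

\begin{proof}
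\emph{Critical regime.} Here $\lambda=e^{-N}$, the scales $R$ and $\Lambda$ are powers of $N$, and
\[
\hat q(\sigma\Lambda\omega)=\exp\big(-NW_0(\omega)+o(N)(1+|\omega|^\alpha)\big).
\]
For (i), take $1<t'<t$ and let $g$ be the part of $f(R\,\cdot)$ with frequencies in $N\{W_0\le t'\}$. By the Cauchy--Schwarz inequality and the evenness of $W_0$,
\[
|g(x+iy)|^2\le\exp\Big(N\max_{W_0\le t'}(1-W_0(\omega)+2\omega\cdot y)+o(N)\Big).
\]
Since $W_0(\omega/t')\le W_0(\omega)/t'$, the maximum is at most $t'\Phi$. So $g\in\Ec_t$. In the same way the remaining part has squared modulus at most $e^{-(t'-1)N+o(N)}$ on $\rb^d$. Together with $p_N\le Ce^{-NV/2}$, this proves (i).

For (ii), take $t<t'<1$ and let $f(R\,\cdot)=G=g\,\chi_0(\cdot-\xi_\lambda)^{d+1}$. Shifting the Fourier integral by $iy$ gives $|\hat G(N\omega)|^2\le C\exp(N(t'\Phi(iy)+2\omega\cdot y))$. Minimize over $y$. By convex duality, $\hat G(N\omega)=0$ unless $W_0(\omega/t')\le1$, and in that case
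\[
|\hat G(N\omega)|^2\le Ce^{Nt'(1-W_0(\omega/t'))}\le Ce^{N(t'-W_0(\omega))}.
\]
Hence $\lambda\|f\|_\Hc^2\le e^{-(1-t')N+o(N)}$.

\emph{Polynomial regime.} Put $\theta'=N^{\delta-1}/\sigma=\theta\,(2\log(1/\theta))^{1-\delta}$. Then
\[
2N\log(1/\theta')\sim L,\qquad N=o(L),\qquad 1/\sigma\le L .
\]
For (i), let $M=\lceil tN\rceil$ and let $g$ be the Taylor polynomial of $f(R\,\cdot)$ of degree $M-1$. We have $\int\hat q(\omega)|\omega|^{2M}d\omega\le(CM^{1/\alpha})^{2M}$. Expand the exponential in the Fourier inversion formula and apply Cauchy--Schwarz to get
\[
|f(Rx)-g(x)|^2\le e^L\sigma^{-d}(C\theta'|x|)^{2M}\le e^{-(t-1)L+o(L)}|x|^{2M}.
\]
Since $|x|^{2M}p_N(x)\le e^{CN-N(1+|x|)}$, the error bound follows. Then $g\in\Ec_t$ by \eqref{eq:A}.

For (ii), let $\omega_0$ be the center of a ball on which $\hat q$ is bounded away from zero. With a small constant $c_0$, set
\[
f(x)=g(x/R)\,e^{i\omega_0\cdot(x-x_\lambda)/\sigma}\,\chi_0\big(c_0\theta'(x-x_\lambda)/R\big)^{\lceil N\rceil+d}.
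\]
On the spectrum of $f$ we have $|\sigma\omega-\omega_0|\le Cc_0N^{1/\alpha}$, and so $\hat q(\sigma\omega)\ge e^{-CN}$. Also,
\[
\|f\|_2^2\le R^de^{CN}\int\frac{(1+|x|)^{2tN}}{(1+\theta'|x|)^{2N+2d}}\,dx\le R^de^{CN}(\theta')^{-2tN-d}=e^{tL+o(L)}.
\]
Hence $\lambda\|f\|_\Hc^2\le e^{-(1-t)L+o(L)}$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Given $0<t<t'\le2$, there is $\tau>0$ with the following property for large $N$. If $g\in\Ec_t$ and $\psi$ is entire with $|\psi|\le e^{\tau N(1+|y|)}$, there is a function $[g\psi]\in\Ec_{t'}$ that differs from $g\psi$ by at most $e^{-N}$ on the complex ball $|z|\le r_1$.
\end{lemma}

\begin{proof}
In the critical regime take $g\psi$ itself. In the polynomial regime replace $\psi$ by its Taylor polynomial $\tilde\psi$ of degree $M=\lfloor(t'-t)N\rfloor$. Cauchy's estimates at radius $1$ give $|\tilde\psi|^2\le(M+1)^2e^{4\tau N}(1+|z|^2)^M$. At radius $1/\tau$ they give $|\psi-\tilde\psi|\le2e^{2N}(r_1\tau)^{M+1}$ for $|z|\le r_1$, where $|g|\le e^{CN}$. Both bounds suffice when $\tau$ is small.
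\end{proof}

Call $\phi$ \emph{elementary} if $\phi=M^{-1}\log|g|^2$ with $g$ entire and $M$ a positive integer.

\begin{lemma}\label{lem:remez}
Let $\eps>0$. For every small enough $r>0$ there is $C$ such that
\[
|g(z)|^2\le Ce^{\eps M}\Big(1+\int_{K_1\cap B(x,r)}|g|^2\Big)
\]
whenever $M\ge1$, $g$ is entire with $|g|^2\le e^{2M\Phi}$, $x\in K_1$ and $|z-x|\le r$. Consequently $\phi(z)\le V(x)+o(1)$ as $|z-x|\to0$, uniformly over $x\in K_1$ and elementary $2$-admissible $\phi$.
\end{lemma}

\begin{proof}
We have $|g|\le e^{C_1M}$ on the complex unit ball around $x$. Let $r\le\frac12$ and $k=\lceil C_1M/\log(1/r)\rceil$. The Taylor polynomial $P$ of degree $k-1$ at $x$ is within $2$ of $g$ for $|z-x|\le r$. The set $K_1\cap B(x,r)$ contains a ball of radius $cr$. Rescaling \eqref{eq:poly} gives $|P(z)|^2\le C_2^kr^{-d}\int_{K_1\cap B(x,r)}|P|^2$, with $C_2$ independent of $r$. For small $r$ we have $C_2^k\le C_2e^{\eps M}$, which proves the inequality. For the last claim, apply it to the powers of $g$, take roots, and use that $V$ is nonnegative and uniformly continuous on $K_1$.
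\end{proof}

\subsection{The envelope and its peaks}

\begin{lemma}\label{lem:lip}
For $t\le2$, $|x-\xi|\le r_0$ and $|y|\le r_0$, we have $u_t(x+iy)\le V(x)+C|y|$. If $\beta<\infty$, then $u_t$ is psh.
\end{lemma}

\begin{proof}
Let $\phi$ be admissible and let $e$ be a real unit vector. The subharmonic function
\[
\zeta\mapsto\phi(x+\zeta e)-V(x)-(\nabla V(x)\cdot e)\re\zeta
\]
is at most $C|\zeta|^{1+\kappa}$ on the boundary of the upper half-disc of radius $r_0$. Since $\cos((1+\kappa)\pi/2)<0$, the harmonic function $C_1\im\zeta-C_2\re(-i\zeta)^{1+\kappa}$ dominates this bound if first $C_2$ and then $C_1$ is large. The maximum principle at $\zeta=i|y|$ gives the estimate.

If $\beta<\infty$, the estimate holds near every real point. So the upper semicontinuous regularization of $u_t$ is admissible, and it equals $u_t$.
\end{proof}

A \emph{$t$-peak} at an interior point $x$ of $K$ is an elementary $t$-admissible $\phi=M^{-1}\log|g|^2$ with $\phi(x)=V(x)$. Since $\phi-V$ is maximal at $x$, there is $\omega\in\rb^d$, the \emph{frequency} of the peak, such that
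\begin{equation}\label{eq:freq}
\frac{\nabla g(x)}{Mg(x)}=\tfrac12\nabla V(x)+i\omega,\qquad\partial_s\phi(x+isy)\big|_{s=0}=-2\omega\cdot y .
\end{equation}
A \emph{limit frequency at level $t$} is a limit of frequencies of $t_k$-peaks at points $x_k$, with $(x_k,t_k)\to(\xi,t)$. Let $\Omega_t$ be the convex hull of these limit frequencies, and let
\[
h_t(y)=\limsup_{x\to\xi,\ s\downarrow0,\ t'\to t}\frac{u_{t'}(x+isy)-V(x)}{2s},
\]
where $x=\xi$ and $t'=t$ are allowed.

\begin{lemma}\label{lem:peak}
For $0<t\le1$, the set $\Omega_t$ is compact and symmetric, and $\sup_{\omega\in\Omega_t}\omega\cdot y\ge h_t(y)$ for all $y$.
\end{lemma}

\begin{proof}
Frequencies of peaks near $\xi$ are bounded, by Lemma \ref{lem:lip} and \eqref{eq:freq}. This gives compactness. Replacing $g$ by $\overline{g(\bar z)}$ gives symmetry.

\emph{Step 1: approximation.} Let $\phi$ be $t'$-admissible with $t'<2$, let $\phi(z_0)>-\infty$, and let $\eps>0$. We claim that some elementary $(t'+\eps)$-admissible function is at least $\phi(z_0)-\eps$ at $z_0$.

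The Ohsawa--Takegoshi theorem, in the form of \cite{ohsawa}, gives for each $M$ an entire $g$ with
\[
|g(z_0)|^2=e^{M\phi(z_0)},\qquad\int_{\cb^d}|g|^2e^{-M\phi}(1+|z-z_0|^2)^{-d-1}\le C_d .
\]
By the mean value inequality,
\[
|g(z)|^2\le C_r(1+|z-z_0|)^{2d+2}\exp\Big(M\sup_{|z'-z|\le r}\phi(z')\Big).
\]
For small $r$ the supremum is at most $(t'+\eps/2)\Phi(z)$. By upper semicontinuity it is also at most $V(z)+\eps/2$ for $z\in K_1$. In the critical regime, multiply $g$ by $\chi_0(z-\re z_0)^{d+1}$. This replaces the polynomial factor by $Ce^{C|y|}$ and does not decrease $|g(z_0)|$. In both regimes, $M^{-1}\log|g|^2-\eps$ then has the required properties for large $M$.

\emph{Step 2: producing a peak.} Fix $y$, a real number $h<h_t(y)$ and a small $\eps>0$. It suffices to find a $(t+\eps)$-peak within $\eps$ of $\xi$ whose frequency satisfies $-\omega\cdot y\ge h$.

Let $\phi_1=\log|\chi_0|^2$ in the critical regime, and $\phi_1(z)=\log|1-z\cdot z/(4r_1^2)|^2$ in the polynomial regime. Then $\phi_1\le C\Phi$ and $\phi_1(0)=0$. Also $\phi_1\ge0$ on $i\rb^d$, and $\phi_1(x)<0$ for real $0<|x|\le2r_1$. Fix a rational $\eta>0$ that is small compared with $\eps$.

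By the definition of $h_t$ and Step 1, there are $x_0$ within $\eps/2$ of $\xi$, an arbitrarily small $s_0>0$, and an elementary $(t+\eps/3)$-admissible $\phi$ with $\phi(x_0+is_0y)-V(x_0)>2s_0h$. The function $\phi_2=\phi+\eta\phi_1(\cdot-x_0)$ is elementary and $(t+2\eps/3)$-admissible, and it satisfies the same inequality. Maximize
\[
\phi_2(x+isy)-V(x)-2sh\quad\text{over }(x,s)\in K\times[0,s_0].
\]
If $s_0$ is small, this expression is negative for $x\notin K_1$, by the choice of $r_1$. It is also negative for $x\in K_1$ with $|x-x_0|\ge\eps/2$, by Lemma \ref{lem:remez} and the term $\eta\phi_1$. It is nonpositive for $s=0$ and positive at $(x_0,s_0)$. So the maximum is attained at some $(x^*,s^*)$ with $|x^*-\xi|<\eps$ and $s^*>0$, and the $s$-derivative there is nonnegative.

Let $c^*=\phi_2(x^*+is^*y)-V(x^*)$, so that $c^*\ge-2s_0|h|$. For small $s_0$, the function $\phi_2(\cdot+is^*y)-c^*$ is a $(t+\eps)$-peak at $x^*$. By \eqref{eq:freq}, its frequency satisfies $-\omega\cdot y\ge h$.
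\end{proof}

For an entire function $G$, define its rescaling at $\xi_\lambda$ by
\[
G^\sharp(z)=G(\xi_\lambda+z/N)\exp\big(-\tfrac12NV(\xi_\lambda)-\tfrac12\nabla V(\xi)\cdot z\big).
\]
Locally uniformly in $v+iy$, and with $x=\xi_\lambda+v/N$, we have
\begin{equation}\label{eq:sharp}
|G^\sharp(v+iy)|^2=(1+o(1))\,|G(x+iy/N)|^2e^{-NV(x)} .
\end{equation}

\begin{lemma}\label{lem:packet}
Let $\xi$ be in the bulk and let $0<a<1$. Then $0\in\Omega_1$, and there are $t<1$ and $\eta>0$ with the following property. Let $\chi$ be the window of Lemma \ref{lem:window} with $T=r_0N$. For each $\omega\in(1-a)\Omega_1$ and all large $N$, there is $P_\omega\in\Ec_t$ such that
\begin{enumerate}
\item[(i)] $|P_\omega|^2e^{-NV}\le C$ and $|P_\omega|^2p_N\le Ce^{m(x_\lambda)}$ on $K_1$, with $C$ independent of $N$;
\item[(ii)] $P_\omega^\sharp(z)-\chi(z)e^{i\omega\cdot z}\to0$ locally uniformly on $\cb^d$.
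\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0<1$ satisfy $u_{t_0}(\xi)=V(\xi)$.Then $h_{t_0}(0)=0$, so $\Omega_{t_0}$ is nonempty by Lemma \ref{lem:peak}. Being convex and symmetric, it contains $0$, and it is contained in $\Omega_1$. Hence $\omega$ is a finite convex combination $\sum_{j\ge1}c_j\omega_j$ of limit frequencies at levels $t_j\in\{t_0,1\}$, with
\[
\sum_jc_jt_j=\bar t:=1-a(1-t_0)<1 .
\]
Fix $\bar t<t'<t<1$. Let $\tau$ be given by Lemma \ref{lem:absorb} for the pair $(t',t)$. Take $\eta$ small compared with $\tau$, and then $\eps$ small depending on $\eta$.

Choose $(t_j+\eps)$-peaks $M_j^{-1}\log|g_j|^2$ at points $\xi_j$ within $\eps$ of $\xi$, with frequencies $\omega_j'$ within $\eps$ of $\omega_j$. Put $\omega'=\sum_jc_j\omega_j'$ and
\[
G(z)=e^{NV(\xi_\lambda)/2}\prod_j\Big(\frac{g_j(z-\xi_\lambda+\xi_j)}{g_j(\xi_j)}\Big)^{\lfloor c_jN/M_j\rfloor}.
\]
Since $\Phi\ge1$ is Lipschitz and $|V(\xi_j)-V(\xi_\lambda)|\le C\eps$, we have $G\in\Ec_{\bar t+C\eps}\subset\Ec_{t'}$.

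For real $|w|\le r_0$, admissibility of the peaks gives $|G(\xi_\lambda+w)|^2e^{-NV(\xi_\lambda+w)}\le Ce^{NE(w)}$, where
\[
E(w)=\sum_jc_j\big(V(\xi_j+w)-V(\xi_j)\big)-\big(V(\xi_\lambda+w)-V(\xi_\lambda)\big).
\]
The factor $C$ accounts for the integer parts. Let $b=\nabla E(0)$. The H\"older continuity of $\nabla V$ gives $|b|\le C'\eps^{2\kappa}$ and $|\nabla E(w)-b|\le C'\min(\eps,|w|)^{2\kappa}$, with $C'$ independent of $\eps$. So, for small $\eps$,
\[
|b|\le\eta,\qquad E(w)\le b\cdot w+C'\eps^\kappa|w|^{1+\kappa}\le b\cdot w+\eta|w|^{1+\kappa}.
\]
On the rest of $K_1$, the last claim of Lemma \ref{lem:remez} gives $|G|^2e^{-NV}\le e^{\eta T/2}$ for small $\eps$.

Let $\Psi(z)=\chi(z)e_{-b}(z)e^{i(\omega-\omega')\cdot z}$. It is bounded by $e^{\eta N}$ on $\rb^d$ and has spectrum in $B(0,C\eta)$. So Lemma \ref{lem:absorb} defines
\[
P_\omega=[G\,\Psi(N(\cdot-\xi_\lambda))]\in\Ec_t .
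\]
Let $x=\xi_\lambda+v/N\in K_1$. By Lemma \ref{lem:window}, $|G(x)\Psi(v)|^2e^{-NV(x)}$ is at most $Ce^{-|v|^\gamma}$ for $|v|\le T$, and at most $Ce^{-\eta T/2}$ for $|v|\ge T$. Now (i) follows from Lemma \ref{lem:m} and $m(Rx)=o(N)$.

By \eqref{eq:freq}, $G^\sharp(z)=(1+o(1))e^{(b/2+i\omega')\cdot z}$ locally uniformly. With Lemma \ref{lem:window}(ii), this proves (ii).
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:main} in the local regime}

Let $E=1-V(\xi)$, $\tilde p(v)=p(x_\lambda+v/\Lambda)/p(x_\lambda)$, and
\[
U(\omega)=\frac\lambda{p(x_\lambda)\hat q(L^{1/\alpha}\omega)}=\exp\Big(L\big(W(\omega)-E+o(1)(1+|\omega|^\alpha)\big)\Big).
\]
A change of variables gives
\begin{equation}\label{eq:resc}
\Lambda^{-d}\ell_\lambda(x_\lambda)=\max\Big\{|F(0)|^2:\ \int|F|^2\tilde p+(2\pi)^{-d}\int|\hat F|^2U\le1\Big\}.
\end{equation}
Fix $\eps>0$, and then small $\eta>0$ and $r\in(0,r_0]$. Let $T=rR\Lambda=r\theta L$, so that $L=o(T)$. Put $b=-\nabla V(\xi_\lambda)/\theta$ if $\beta>1$, and $b=0$ otherwise. Then $b\to0$. By Lemma \ref{lem:m} and Taylor's formula,
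\[
|\log\tilde p(v)-b\cdot v|\le CL(|v|/T)^{1+\kappa}+o(1)(1+|v|^\gamma)\qquad(|v|\le T).
\]
In particular $\tilde p\to1$ locally uniformly. Also $\tilde p\le e^{CL}$ everywhere. By Lemma \ref{lem:window}, the functions $\psi_\pm=\chi e_{\pm b}$ satisfy $\limsup|\psi_\pm|\le1$ pointwise, and
\[
|\psi_\pm|^2\le e^{|b|T}\le e^{\eps L/4},\qquad|\psi_+|^2\le C(\tilde p+e^{-2L}),\qquad|\psi_-|^2\tilde p\le C .
\]

\paragraph{Upper bound.}
Let $F$ attain \eqref{eq:resc}, and let $F_0$ be its part with frequencies in $\{W\le E+\eps\}$. The penalty gives
\[
\|F\|_2^2\le e^{2L},\qquad\|F-F_0\|_2^2+\|F-F_0\|_\infty^2\le Ce^{-\eps L/2}.
\]
So $\psi_+F_0$ is bounded in $L^2$. For small $\eta$ its spectrum lies in $\{W\le E+2\eps\}$. Every subsequence has a further subsequence that converges locally uniformly. The limit has spectrum in the same set, and norm at most $1$ by Fatou's lemma. By \eqref{eq:pw}, $\limsup|F(0)|^2\le(2\pi)^{-d}|\{W\le E+2\eps\}|$.

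\paragraph{Lower bound.}
We may assume $E>2\eps$. Let $\hat F_0$ be the indicator of $\{W\le E-2\eps\}$, and put $F=\psi_-F_0$. Then $F(0)=\|F_0\|_2^2$. For small $\eta$ the spectrum of $F$ lies in $\{W\le E-\eps\}$, so its penalty is at most $e^{-3\eps L/4+o(L)}$. By the reverse Fatou lemma, $\limsup\int|F|^2\tilde p\le\|F_0\|_2^2$. The lower limit of \eqref{eq:resc} is therefore at least $\|F_0\|_2^2=(2\pi)^{-d}|\{W\le E-2\eps\}|$.

By homogeneity $|\{W\le s\}|$ is continuous in $s$, so letting $\eps\to0$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{th:main} in the critical and polynomial regimes}

Let $S^+=\{\omega:\omega\cdot y\le h_1(y)\text{ for all }y\}$. The definitions and Lemma \ref{lem:peak} give
\begin{equation}\label{eq:incl}
S(\xi)\subset S^+\subset\Omega_1 .
\end{equation}

\paragraph{Upper bound.}
We show that $\limsup\Lambda^{-d}\ell_\lambda(x_\lambda)\le(2\pi)^{-d}|S^+|$. This part also applies to edge points. Pass to a subsequence on which $\Lambda^{-d}\ell_\lambda(x_\lambda)$ tends to its upper limit $l$. We may assume $l\in(0,\infty]$.

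Fix finitely many vectors $y_j$ and real numbers $H_j>h_1(y_j)$. There is $t\in(1,2]$ such that
\begin{equation}\label{eq:dir}
u_t(x+isy_j)\le V(x)+2sH_j
\end{equation}
for all $j$, all $x$ near $\xi$ and all small $s>0$.

Let $f$ attain the maximum that defines $\ell_\lambda(x_\lambda)$. Apply Lemma \ref{lem:transfer}(i) at a level in $(1,t)$, and multiply the result by $\Lambda^{-d/2}e^{m(x_\lambda)/2}=e^{o(N)}$. This gives $g\in\Ec_{t'}$, for a fixed $t'<t$, with
\[
|g(\xi_\lambda)|^2e^{-NV(\xi_\lambda)}\to l,\qquad N^d\int|g(x)|^2e^{-NV(x)+m(Rx)-m(x_\lambda)}dx\le1+o(1).
\]
By Lemma \ref{lem:remez}, $|g|^2e^{-NV}\le e^{o(N)}$ on $K_1$. Take the window $\chi$ with $T=r_0N$ and small $\eta$, and put
\[
G=[g\,\chi(N(\cdot-\xi_\lambda))]\in\Ec_{t''}\quad(t'<t''<t),\qquad D=|G|^2e^{-NV}.
\]
Lemmas \ref{lem:m} and \ref{lem:window} give, for every fixed $r$,
\begin{equation}\label{eq:D}
D(\xi_\lambda)\to l,\qquad N^d\int_{K_1}D\le C,\qquad N^d\int_{B(\xi_\lambda,r/N)}D\le1+o(1).
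\end{equation}
By Lemma \ref{lem:window}(i) and \eqref{eq:far}, $D\to0$ uniformly outside every neighborhood of $\xi$. So $D^*=\max D$ is attained at points $x^*\to\xi$. Since $D^*$ is bounded away from zero, $N^{-1}\log(|G|^2/D^*)$ is $t$-admissible. Hence
\begin{equation}\label{eq:bw}
|G|^2\le D^*e^{Nu_t}\quad\text{on }\cb^d .
\end{equation}

We next bound $D^*$. The function $z\mapsto G(x^*+z/N)e^{-NV(x^*)/2}$ has squared modulus $D^*$ at $0$. By \eqref{eq:bw} and Lemma \ref{lem:lip}, its squared modulus is at most $CD^*$ on the complex unit ball. By Cauchy's estimates it is at least $D^*/2$ on a ball of fixed radius. Thus $N^d\int_{K_1}D\ge cD^*$, and \eqref{eq:D} gives $D^*\le C$.

By \eqref{eq:sharp}, \eqref{eq:bw} and Lemma \ref{lem:lip}, a subsequence of $G^\sharp$ converges locally uniformly to an entire function $F$ with $|F(v+iy)|\le Ce^{C|y|}$. By \eqref{eq:D} and \eqref{eq:dir},
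\[
|F(0)|^2=l,\qquad\|F\|_2\le1,\qquad|F(v+isy_j)|\le Ce^{sH_j}\quad(v\in\rb^d,\ s>0).
\]
By the Paley--Wiener theorem, the spectrum of $F$ is compact and lies in each half-space $\{-\omega\cdot y_j\le H_j\}$. Now \eqref{eq:pw} gives
\[
l\le(2\pi)^{-d}\Big|\bigcap_j\{\omega\cdot y_j\le H_j\}\Big| .
\]
The set $S^+$ is a countable intersection of such half-spaces. By Lemma \ref{lem:lip}, finitely many of them already have a bounded intersection. Taking the infimum over finite families proves the bound.

If $\xi$ is exterior, then $\beta<\infty$. The envelopes are upper semicontinuous and increase with $t$, so $h_1(0)=-\infty$. Then $S^+$ and $S(\xi)$ are empty, and the theorem holds with limit $0$. From now on $\xi$ is in the bulk.

\paragraph{Lower bound.}
Fix $a\in(0,1)$ and a small $\eps>0$. By averaging over translations, some translate of $\eps\mathbb Z^d$ meets $(1-a)\Omega_1$ in $J\ge1$ points $\omega_1,\dots,\omega_J$, with $J\eps^d\ge(1-a)^d|\Omega_1|$. Let
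\[
\psi(z)=\prod_{k=1}^d\frac{\sin(\eps z_k/2)}{\eps z_k/2},\qquad g=\Big[\Big(\sum_{j=1}^JP_{\omega_j}\Big)\psi(N(\cdot-\xi_\lambda))\Big].
\]
The level in Lemma \ref{lem:packet} does not depend on the frequency. So, for small $\eps$, Lemma \ref{lem:absorb} places $g$ in $\Ec_t$ for a fixed $t<1$. By Lemma \ref{lem:packet}(ii), $|g(\xi_\lambda)|^2e^{-NV(\xi_\lambda)}\to J^2$.

We now estimate $\int|g|^2p_N$. The complement of $K_1$ and the error from Lemma \ref{lem:absorb} contribute exponentially small amounts. On $K_1$, use the variable $v=N(x-\xi_\lambda)$ and divide by $e^{m(x_\lambda)}$. By Lemma \ref{lem:packet}(i), the integrand is then dominated by $C|\psi(v)|^2$. Since $|\chi|\le1$, Lemmas \ref{lem:m} and \ref{lem:packet}(ii) give
\[
\limsup N^de^{-m(x_\lambda)}\int|g|^2p_N\le\int\Big|\psi(v)\sum_je^{i\omega_j\cdot v}\Big|^2dv=J(2\pi/\eps)^d .
\]
The equality holds because the spectra of the summands are nonoverlapping cubes.

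Let $f$ be given by Lemma \ref{lem:transfer}(ii). Using $R\Lambda=N$ and $m(x_\lambda)=o(N)$, we obtain
\[
\liminf\Lambda^{-d}\ell_\lambda(x_\lambda)\ge\liminf\frac{|f(x_\lambda)|^2p(x_\lambda)}{\Lambda^d\|f\|_\lambda^2}\ge\frac{J\eps^d}{(2\pi)^d}.
\]
The lower limit is thus positive. Letting $a\to0$ shows that it is at least $(2\pi)^{-d}|\Omega_1|$.

\paragraph{Identification of the set.}
Apart from its statement about $m$, Lemma \ref{lem:packet} only involves $\xi_\lambda$ and the real parameter $N\to\infty$. Apply it with $\xi_\lambda=\xi$ and frequency $-\omega$, where $\omega\in(1-a)\Omega_1$. By its part (i), $N^{-1}\log(|P_{-\omega}|^2/C)$ is $1$-admissible for some $C\ge1$. Part (ii) and $\chi(isy)\ge1$ then give, for fixed $s>0$,
\[
\liminf_{N\to\infty}N\big(u(\xi+isy/N)-V(\xi)\big)\ge2s\,\omega\cdot y-\log C .
\]
Divide by $2s$ and let $s\to\infty$ to get $\omega\in S(\xi)$. Since $S(\xi)$ is closed, it contains $\Omega_1$. So the three sets in \eqref{eq:incl} coincide, and the upper and lower bounds match.\qed

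\subsection{Proof of Theorem \ref{th:global}}

\paragraph{(i)}
Outside the local regime, let $\phi$ be $t$-admissible and let $0<a<1$. We have $a\Phi(z/a)\le\Phi(z)$. In the critical regime this is because $1-W_0\ge0$ in the definition of $\Phi$. In the polynomial regime it follows from $A\ge2$. So $a^\beta\phi(\cdot/a)$ is $ta^{\beta-1}$-admissible. Consequently, if $\xi$ is not exterior, then $a\xi$ is in the bulk. Each ray from the origin thus contains at most one edge point. The edge points form a Borel set by Lemma \ref{lem:lip}, and hence a null set.

In all regimes, the upper bounds above are finite along every convergent sequence $\xi_\lambda$. So $\Lambda^{-d}\ell_\lambda(R\,\cdot)$ is bounded on each compact set, uniformly for small $\lambda$. For large $|x|$ we have integrable bounds. In the local regime, $\ell_\lambda\le p\,\sigma^{-d}q(0)/\lambda$ gives $\Lambda^{-d}\ell_\lambda(Rx)\le Ce^{L(1-V(x)/2)}$. In the other regimes, Lemma \ref{lem:transfer}(i) and \eqref{eq:far} give $\ell_\lambda(Rx)\le Ce^{-cN(1+|x|)}$. Theorem \ref{th:main} and dominated convergence prove (i).

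\paragraph{(ii)}
Take $m=0$, and replace $\Hc$ by the polynomials of degree at most $N$, with no penalty. Lemma \ref{lem:transfer} holds for this space with $g=f(R\,\cdot)$, by \eqref{eq:A}. So the preceding proofs apply to
\[
B_N(x)=\max\Big\{|g(x)|^2e^{-NV(x)}:\ \deg g\le N,\ \int|g|^2e^{-NV}\le1\Big\}.
\]
They show that $N^{-d}B_N\to\rho$ in $L^1$ on compact subsets of the interior of $K$, and in $L^1(\rb^d)$ if $\beta<\infty$. In the latter case $\int B_N=\binom{N+d}d$ gives $\int\rho=1/d!$.

We now use \cite[Theorem B]{bbwn}. Let $V$ be continuous on a nonpluripolar compact set, and let $\nu$ be a finite measure on that set. Suppose that $\sup|g|^2e^{-NV}\le e^{o(N)}\int|g|^2e^{-NV}d\nu$ uniformly for $\deg g\le N$. The theorem states that the probability measures $\binom{N+d}d^{-1}B_N\,d\nu$, with $B_N$ defined from $\nu$, converge weakly to the equilibrium measure.

Lebesgue measure on $K_1$ satisfies this hypothesis, by \eqref{eq:A} and Lemma \ref{lem:remez}. Replacing $K$ by $K_1$ does not change the envelope. By \eqref{eq:far}, it changes $B_N$ on $K_1$ by a factor $1+o(1)$. This proves (ii).

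\paragraph{(iii)}
First let $\beta<\infty$. We show that $1-V$ is bounded away from $0$ on the bulk. Then $\rho$ vanishes almost everywhere on a shell $\{1-c<V<1\}$, where the local profile is positive.

Let $\xi$ be in the bulk. Since $\Phi=1$ on $\rb^d$, the number $\eps=1-V(\xi)$ is positive. Suppose that $\eps\le1/8$. The function $\psi(\zeta)=u((1+\zeta)\xi)-V(\xi)$ is subharmonic and at most $\eps+C|\im\zeta|$. On the real line it is at most $\psi_0(r)=\min\{V((1+r)\xi),1\}-V(\xi)$. Poisson's inequality and $0\in S(\xi)$ give
\[
0\le\liminf_{s\downarrow0}\frac{\psi(is)}s\le C+\frac1\pi\int_0^\infty\frac{\psi_0(r)+\psi_0(-r)}{r^2}\,dr .
\]
The numerator is at most $\min(Cr^2,\eps-r/2)$ for $r\le1/2$, and at most $2\eps$ for all $r$. So the integral is at most $C-\frac14\log(1/\eps)$, with $C$ independent of $\xi$. Hence $\eps\ge c$.

Now let $\beta=\infty$, so that the local profile is constant on $K$. Take a closed ball $B\supset K$ whose boundary meets $K$ at a point $x_0$. Let $u^B$ and $S^B$ be the envelope and frequency sets of $B$ in the polynomial regime. There is $\eps>0$ such that $\eps(u^B+\log|\chi_0(\cdot-\xi)|^2)$ is $1$-admissible in the critical regime for all $\xi\in K$. Hence $S(\xi)\supset\eps S^B(\xi)$. The equilibrium density of the unit ball is $d!\,c_d/\sqrt{1-|x|^2}$ \cite{bt}. By (ii), it follows that $\rho(\xi)\to\infty$ as $\xi\to x_0$.\qed

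\subsection{Proofs for Section \ref{sec:ex}}

We use the classical Weyl law for a harmonic oscillator $H=\sum_j(a_j'x_j^2-b_j'\partial_j^2)$; see \cite{zworski}. Consider the diagonal of the kernel of $\mathbf 1_{\{H\le L\}}$, evaluated at $\sqrt L\,\xi$ and divided by $L^{d/2}$. It converges weakly to
\begin{equation}\label{eq:weyl}
c_d\prod_j(b_j')^{-1/2}\Big(1-\sum_ja_j'\xi_j^2\Big)_+^{d/2}.
\end{equation}
The same holds for $(1+e^{H-L})^{-1}$, which is the average of $\mathbf 1_{\{H\le L+s\}}$ over a logistic variable $s$.

Let $\mathcal F$ be the unitary Fourier transform and, for $\sigma=1$, let $Q=\sqrt{\hat q}\,\mathcal F\sqrt p$. Then $\ell_\lambda$ is the diagonal of the kernel of $Q^*Q(Q^*Q+\lambda)^{-1}$.

The convergence in Theorem \ref{th:main} holds along every sequence $\xi_\lambda\to\xi$, and $\rho$ does not depend on $m$. It follows that $\rho$ is continuous on the set of points that are not edge points. So an almost everywhere identity between $\rho$ and a continuous function holds on all of this set.

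\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Here $W(\omega)=b|\omega|^2$, and (i) is the local regime.

Case (ii) is critical. Since $\rho$ only depends on $V$ and $W$, we may compute it with $p=e^{-V}$ and $\hat q=e^{-W}$. Mehler's formula gives $Q^*Q=e^{-V/2}e^{b\Delta}e^{-V/2}=e^{-H}$, with $a_j'=a_j\vartheta_j\coth\vartheta_j$ and $b_j'=2b\vartheta_j/\sinh2\vartheta_j$. Compare \eqref{eq:weyl} with Theorem \ref{th:global}(i).

In (iii) the regime is polynomial, with $N=\beta L/((\beta-2)\log L)$. Let $u^{(1)}$ be the envelope for $d=1$, and let $e$ be a real unit vector. Restriction to the line $\cb e$ gives $u(ise)\le u^{(1)}(is)$. The admissible function $u^{(1)}(e\cdot z)$ gives the reverse inequality. So $S(0)$ is a ball with the same radius as for $d=1$, namely $\pi$ times the one-dimensional equilibrium density at $0$. By \cite[Theorem IV.5.1]{st}, that density is the Ullman density on $[-c,c]$, where
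\[
c^\beta=\frac{\sqrt\pi\,\Gamma(\beta/2)}{a\,\Gamma((\beta+1)/2)} .
\]
Its value at $0$ is $\beta/(\pi(\beta-1)c)$, so the radius is $r_{a,\beta}$.

Case (iv) follows from Theorems \ref{th:main} and \ref{th:global}(ii), with $N=L/\log L$, and from the formula for the ball quoted above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
Let $\mathcal N(\lambda)=\#\{j:\mu_j>\lambda\}$. For $s>1$, comparing term by term gives
\[
d_{s\lambda}-\tfrac2sd_\lambda\le\mathcal N(\lambda)\le(1+\tfrac1s)\,d_{\lambda/s}.
\]
By Theorem \ref{th:global}, $d_{s\lambda}\sim d_\lambda$ for every fixed $s>0$. So $\mathcal N(\lambda)\sim d_\lambda$. This is equivalent to $L^{d\delta}\int\rho$ if $\delta\ge1$, and to $(L/(2(1-\delta)\log L))^d/d!$ if $\delta<1$. Inverting these relations gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rff}]
The function $\tau_\lambda$ is the diagonal of the kernel of $Q(Q^*Q+\lambda)^{-1}Q^*=QQ^*(QQ^*+\lambda)^{-1}$. It is therefore the leverage density of the problem with density $\hat q$ and spectral density $p(-\,\cdot)$, and its integral is $d_\lambda$. That problem has $\alpha=\infty$, $\beta=2$ and $V(\xi)=b|\xi|^2$. Its regime is polynomial, with $N=L/\log L$ and $R=\sqrt N$.

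The functions $Pe^{-b|x|^2/2}$ with $\deg P\le N$ span the spectral subspace of $-\Delta+b^2|x|^2$ up to energy $b(2N+d)$. So \eqref{eq:weyl} and the proof of Theorem \ref{th:global}(ii) give $\rho(\xi)=c_d(2b-b^2|\xi|^2)_+^{d/2}$ almost everywhere. Theorem \ref{th:global}(i) concludes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
The density is bounded away from zero on $K=K_1$. Lemmas \ref{lem:transfer}(i) and \ref{lem:remez} therefore give $\sup_K1/C_\lambda\le e^{o(N)}=n^{o(1)}$. Let $\hat\Sigma$ be the empirical covariance operator, and let $Z=(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$. This is the centered average of $n$ independent operators of rank one, each of norm at most $\sup_K1/C_\lambda$. So its expected squared Hilbert--Schmidt norm is at most $n^{-1+o(1)}$. The variational definition gives $|\hat C_\lambda(x)/C_\lambda(x)-1|\le\|Z\|_{\rm op}$ for all $x$, which proves the claim.
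\end{proof}

\end{document}
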